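# Order-Optimal Measurement Passing in Sensor Network Measurement Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ sensors that act in sequence. Each sends $k$ measurements to a fusion center and may pass $m$ more to later sensors, and the objective is monotone submodular. Write the worst-case efficiency of a deterministic policy as $1/(2-\delta)$, and let $r=m/k$. For $0<r<1$, the best known guarantee on $\delta$ decays exponentially in $n$, while the known upper bound is $\min\{r/(1+r),1/n\}$. Assuming that sensors solve their local problems exactly, we determine the optimal $\delta$ within a factor of 2 for all $n\ge2$ and $1\le m\le k$. Our bounds match asymptotically, uniformly in $n$, as $r\to0$ and as $r\to1$. For $n\ge3$, the optimum equals $r/(1+r)$ if and only if $(n-1)r(2+r)\le1$. When $m\le k/2$, the previously proposed augmented greedy policy misses the optimal $\delta$ by a factor of order $n$. We also find the exact best-case gain of measurement passing for every $m$.

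## I. Introduction

A sensor with a slow link to a fusion center can report only a few of its measurements. If the sensors can communicate locally, one with good measurements to spare can hand some of them to another that has room to report them. This paper asks how much performance such an exchange can guarantee.

The information in a set of measurements is commonly modeled by a monotone submodular function. A centralized algorithm can then achieve a $1-1/e$ fraction of the optimum [3], and sensors that choose greedily in sequence achieve $1/2$ [4]. The loss incurred when sensors observe only some earlier decisions is studied in [5], [6], and [7] is a recent survey. Forwarding elements also appears in one-way communication protocols [8] and in secretary problems with shortlists [9]. In those models the solution is chosen at the end, whereas here each sensor's transmission is final.

Measurement passing was introduced by Grimsman, Kirchner, Hespanha and Marden [1], [2]. Their main theorem bounds its best-case and worst-case effect. The worst-case bounds coincide for $m\ge k$ and for $n=2$. When $0<m<k$, the guaranteed improvement over $1/2$ is exponentially small in $n$, although the upper bound allows an improvement of order $\min\{m/k,1/n\}$. Tightening the bounds is proposed in [2], and we know of no later improvement.

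Theorem 1 shows that $\min\{m/k,1/n\}$ is the correct order, by means of two new policies. It also gives a stronger impossibility result, which fixes the leading constant for small $m/k$. Theorem 2 closes the gap between the best-case bounds of [1]. Theorem 3 determines the worst case of the augmented greedy policy of [1] up to a constant factor, and shows that new policies are needed to reach the optimal order. Table I summarizes the results.

| Quantity | From [1] | This paper |
|---|---|---|
| Optimal $\delta$, lower bound | $1/\sum_{i=0}^{n-1}r^{-i}$ | $\min\{\frac r{1+r},1-\sqrt{1-1/n}\}$, and also $\frac r{n-1+r}$ |
| Optimal $\delta$, upper bound | $\min\{\frac r{1+r},\frac1n\}$ | in addition, $\frac{1+12r}{2(n-1)}$ |
| $1/\delta$ for augmented greedy | at most $\sum_{i=0}^{n-1}r^{-i}$ | $\Theta(n/r+(1-r)n^2)$ |
| Best-case gain | at most $2+\min\{r,n-1\}$ | exactly $2+\min\{r,n-1-\frac1k\}$ |

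*Table I. Results for deterministic policies, with $r=m/k$. The first three rows assume $1\le m\le k$.*

## II. Model

We use the model of [1]. There are $n\ge2$ sensors, and sensor $i$ holds a finite set $S_i\subseteq S$ of measurements. The objective $f:2^S\to\mathbb R$ is normalized, monotone and submodular. Let $(A)^k$ be the family of subsets of $A$ of size at most $k$, and let $\Delta(A|B)=f(A\cup B)-f(B)$. For an instance $I=(f,S_1,\dots,S_n)$, define

$$\mathrm{OPT}(I)=\max_{o_i\in(S_i)^k}f(o_1\cup\dots\cup o_n).\tag{1}$$

Throughout, $\nu=n-1$ and $r=m/k$.

### A. The Greedy Algorithm

Let $x_i$ be the selection of sensor $i$, and let $X_i=x_1\cup\dots\cup x_i$. A *nominal greedy policy* chooses $x_i\in(S_i)^k$ to maximize $f(X_{i-1}\cup x_i)$, with some rule for ties. Its value is at least $\mathrm{OPT}/2$ [4].

### B. Measurement Sharing

Under a *policy* $\pi$, sensor $i$ selects $x_i\in(S_i\cup z_1\cup\dots\cup z_{i-1})^k$ and passes $z_i\in(S_i)^m$. Both choices are deterministic functions of $f$, $S_i$, and the earlier selections and passed sets. As in Theorems 1 and 2 of [1], local computation is unrestricted. We write $f(x^\pi(I))=f(X_n)$ and define the *margin* $\delta(\pi)$ by

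$$\inf_I\frac{f(x^\pi(I))}{\mathrm{OPT}(I)}=\frac1{2-\delta(\pi)},\qquad \delta^*=\sup_\pi\delta(\pi).\tag{2}$$

Thus the guarantee $1/2$ corresponds to margin $0$. The following definitions assume $1\le m\le k$.

**Definition 1 (Augmented Greedy Policy [1]).** Every sensor chooses

$$x_i\in\arg\max_{x\in(S_i\cup z_1\cup\dots\cup z_{i-1})^k}f(X_{i-1}\cup x),\tag{3a}$$

$$z_i\in\arg\max_{z\in(S_i)^m}f(X_i\cup z).\tag{3b}$$

Our first policy saves all passed measurements for sensor $n$. The other sensors act as though a random sample of those measurements had already been selected.

**Definition 2 (Reserve Policy).** Let $q=\min\{r,\sqrt{n/\nu}-1\}$, so that $\nu q(2+q)\le1$, and let $\theta=\nu qk$. Each sensor $i\le\nu$ has $m$ slots and places the members of $z_i$ in distinct slots. Let $D$ be a random set of the $\nu m$ slots. Its size is $\lfloor\theta\rfloor$ or $\lceil\theta\rceil$ with mean $\theta$, and it is uniform given its size. Let $T_i$ be the set of measurements that sensors $1,\dots,i$ have placed in slots of $D$. Sensor $i\le\nu$ chooses

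$$x_i\in\arg\max_{x\in(S_i)^k}\mathbb E f(X_{i-1}\cup x\cup T_{i-1}),\qquad z_i\in\arg\max_{z_i\in(S_i)^m}\mathbb E f(X_i\cup T_i).\tag{4}$$

Sensor $n$ uses (3a).

Note that $|D|\le\min\{k,\nu m\}$. The policy is deterministic, because $D$ appears only inside expectations. If $\nu r(2+r)\le1$, then $T_i=z_1\cup\dots\cup z_i$ and no expectation is needed. Optimizing an average of $f$ over random subsets is a familiar device [3], [10].

Our second policy takes into account the value that a selection leaves behind.

**Definition 3 (Relay Policy).** Let $\lambda_i=i/\nu$ and $z_0=\emptyset$. Sensor $i\le\nu$ chooses $x_i\in(S_i\cup z_{i-1})^k$ to maximize

$$J_i(x)=f(X_{i-1}\cup x)-(1-r\lambda_{i-1})\max_{o\in(S_i)^k}\Delta(o|X_{i-1}\cup x),\tag{5}$$

and chooses $z_i$ by (3b). Sensor $n$ uses (3a).

## III. Benchmarking Performance

For $1\le m\le k$ and every augmented greedy policy $\pi$, the worst-case bounds of [1, Theorems 1 and 2] read

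$$\Big(\sum_{i=0}^{n-1}r^{-i}\Big)^{-1}\le\delta(\pi)\le\delta^*\le\min\Big\{\frac r{1+r},\frac1n\Big\}.\tag{6}$$

They hold both for the benchmark $\mathrm{OPT}$ and for the best outcome of a nominal greedy policy.

**Theorem 1.** *Let $n\ge2$ and $1\le m\le k$. The reserve policy and the relay policy guarantee, respectively,*

$$\delta^*\ge\min\Big\{\frac r{1+r},\,1-\sqrt{1-1/n}\Big\},\tag{7}$$

$$\delta^*\ge\frac r{n-1+r}.\tag{8}$$

*In the other direction,*

$$\delta^*\le\frac{1+12r}{2(n-1)}.\tag{9}$$

*Moreover, for $n\ge3$,*

$$\delta^*=\frac r{1+r}\quad\text{if and only if}\quad(n-1)r(2+r)\le1.\tag{10}$$

*All four statements also hold if $\mathrm{OPT}(I)$ in (2) is replaced by the largest value that a nominal greedy policy attains on $I$.*

To interpret the theorem, let $\mu=\min\{r/(1+r),1/(2n)\}$. Then

$$\mu\le\delta^*\le\min\{2,\,(1+4r)(1+12r)\}\,\mu,\qquad\frac rn\le\delta^*\le\frac1n.\tag{11}$$

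The lower bounds follow from (7) and (8), since $1-\sqrt{1-1/n}\ge1/(2n)$. The upper bounds $2\mu$ and $1/n$ follow from (6), which also gives $\delta^*=\mu$ when $\mu=r/(1+r)$. In the remaining case $1/n<2r$, so $n/\nu\le1+4r$ and (9) applies.

Hence $\delta^*\sim\mu$ as $r\to0$ and $\delta^*\sim1/n$ as $r\to1$, uniformly in $n$. Unlimited passing has margin $1/n$ [1], so one passed measurement per sensor secures half of that margin once $n\ge(k+1)/2$. By (9), securing any fixed fraction above one half for large $n$ requires $m$ to be at least a constant fraction of $k$.

The second comparison concerns the best case.

**Theorem 2.** *Let $n\ge2$, $k\ge1$ and $m\ge0$. For every policy $\pi$, nominal greedy policy $\rho$ and instance $I$,*

$$f(x^\pi(I))\le\big(2+\min\{r,\,n-1-1/k\}\big)f(x^\rho(I)).\tag{12}$$

It is shown in [1, Theorem 1] that augmented greedy, as defined there for all $m$, attains this factor. Therefore (12) is tight. It improves the upper bound of [1] when $m\ge k(n-1)$.

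### A. Proof for Theorem 1

We use two elementary lemmas, whose proofs are in the Appendix. The first is a standard sampling bound, a form of which appears in [2].

**Lemma 1.** *Let $|A|\le N$ and $0\le t\le N$. Pad $A$ to size $N$ with worthless elements, and let $A'$ be a uniform $t$-subset. Then $\mathbb E\Delta(A'|B)\ge(t/N)\Delta(A|B)$ for every $B$.*

**Lemma 2.** *Let $D$ be as in Definition 2, and let $\varphi$ be a function on sets of slots that is nonincreasing under inclusion.*

*(a) If $\varphi$ does not depend on slot $s$, then $\mathbb E[\mathbf 1_{s\in D}\,\varphi(D)]\ge\Pr(s\in D)\,\mathbb E\varphi(D)$.*

*(b) $\mathbb E[|D|\varphi(D)]\le\theta\,\mathbb E\varphi(D)$.*

Below, $V$ denotes the value obtained by the policy. In proofs of guarantees, $o_1,\dots,o_n$ is a solution to (1).

#### 1) Equation (7)

Let $\Phi_i=\mathbb Ef(X_i\cup T_i)$ and $b_i=\mathbb E\Delta(o_i|X_i\cup T_{i-1})$. Since $o_i$ is a candidate for $x_i$ in (4),

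$$\mathbb Ef(X_i\cup T_{i-1})-\Phi_{i-1}\ge\mathbb E\Delta(o_i|X_{i-1}\cup T_{i-1})\ge b_i.$$

Now compare $z_i$ with filling the slots of sensor $i$ by a random ordered sample, without replacement, from $o_i$ padded to size $k$. Each slot lies in $D$ with probability $qk/m$. Lemma 1, applied for each fixed $D$, and Lemma 2(a) give

$$\Phi_i-\mathbb Ef(X_i\cup T_{i-1})\ge\frac1k\sum_{\text{slots }s\text{ of }i}\mathbb E\big[\mathbf 1_{s\in D}\,\Delta(o_i|X_i\cup T_{i-1})\big]\ge qb_i.$$

Summing both inequalities over $i$ yields $\Phi_\nu\ge(1+q)\sum_{i\le\nu}b_i$.

Let $y(D)=\Delta(o_n|X_\nu\cup T_\nu)$. For every $D$, sensor $n$ may select $T_\nu$ together with $k-|D|$ members of $o_n$. By Lemma 1, $V\ge f(X_\nu\cup T_\nu)+(1-|D|/k)y(D)$. Taking expectations and using Lemma 2(b),

$$V\ge\Phi_\nu+(1-\nu q)\mathbb Ey\ge\Phi_\nu+\frac{1+q}{2+q}\mathbb Ey.$$

By monotonicity and submodularity,

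$$\mathrm{OPT}\le\Phi_\nu+\sum_{i\le\nu}b_i+\mathbb Ey\le\frac{2+q}{1+q}\Phi_\nu+\mathbb Ey\le\frac{2+q}{1+q}V.$$

The margin is therefore at least $q/(1+q)$, which is the right side of (7).

#### 2) Equation (8)

As in [1, Lemma 2], we use weights that increase along the sequence. Let

$$\Psi_i=f(X_i)+\lambda_i\Delta(z_i|X_i),\qquad u_i=\max_{o\in(S_i)^k}\Delta(o|X_i).$$

Lemma 1 gives $\Delta(z_i|X_i)\ge ru_i$, and hence $\Psi_i-(1+r/\nu)u_i\ge J_i(x_i)$.

We claim that $J_i(x_i)\ge\Psi_{i-1}$. Write $\lambda=\lambda_{i-1}$. Let $a$ and $b$ be the largest marginal values of a set in $(S_i)^k$ given $X_{i-1}$ and given $X_{i-1}\cup z_{i-1}$, respectively, so that $b\le a$. A set $x'$ attaining $a$ satisfies

$$J_i(x')\ge f(X_{i-1})+a-(1-r\lambda)a=f(X_{i-1})+r\lambda a.$$

Let $x''$ consist of $z_{i-1}$ and the best $k-m$ further measurements of $S_i$. By Lemma 1,

$$J_i(x'')\ge f(X_{i-1}\cup z_{i-1})+(1-r)b-(1-r\lambda)b=f(X_{i-1}\cup z_{i-1})-r(1-\lambda)b.$$

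The claim follows, because

$$J_i(x_i)\ge(1-\lambda)J_i(x')+\lambda J_i(x'')\ge\Psi_{i-1}+r\lambda(1-\lambda)(a-b).$$

Sensor $n$ may select $z_\nu$, so $V\ge\Psi_\nu\ge(1+r/\nu)\sum_{i\le\nu}u_i$. It may also select $o_n$, so

$$\mathrm{OPT}\le f(X_\nu\cup o_n)+\sum_{i\le\nu}u_i\le\Big(2-\frac r{\nu+r}\Big)V.$$

#### 3) Equation (9)

In all our examples, a measurement is a finite union of intervals, and $f$ is the length, or *weight* $w$, of the union. We identify a family of measurements with the region it covers. The *fresh part* of a measurement is the part that was unused when the measurement was created. Since the policy is deterministic, we may choose $S_i$ after seeing the decisions of earlier sensors. The function $f$ is fixed in advance. For given parameters only finitely many measurements can arise, so $S$ may be taken finite.

Each example has a reference solution $(o_1,\dots,o_\nu,S_n)$ of value $V^\circ\le\mathrm{OPT}$. Write $X$ and $O$ for the regions covered so far by the selections and by the sets $o_i$.

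We use the following *closing step*, adapted from the examples in [1]. After sensor $\nu$ has acted, suppose that $E$ is a region disjoint from $X\cup O$, and that every passed measurement has weight at most $H$ outside $X\cup E$. Give sensor $n$ a set of $k$ measurements with disjoint fresh parts of weight $H$, one of which also contains $X\cup E$. Then

$$V\le w(X)+w(E)+kH,\qquad V^\circ=w(X\cup O)+w(E)+kH.\tag{13}$$

The idea for (9) is to make later selections cover about half of each passed measurement. Meanwhile, the weight of new measurements rises just enough that selecting old ones brings almost no benefit.

*Generations and prices.* Generation $t\ge0$ consists of the sensors $i$ with $2^t\le n-i<2^{t+1}$. Thus generation $t+1$ acts before generation $t$, and generation $t$ has exactly $2^t$ sensors unless it is the earliest. Let $s$ be the largest power of two with $sr\le1$. Call generation $t$ *long* if $2^t>s$, and *short* otherwise. Put

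$$\kappa=2k+3m,\qquad\omega_t=\frac1{2^t\kappa},\qquad\eta=\frac{2m}\kappa.$$

A selection is *old* if the measurement comes from an earlier generation. We maintain a *price*, initially $1$, which changes as follows.

- It rises by $2k\omega_t$ just before a long generation $t$ begins.
- After a sensor of a long generation $t$ acts, it rises by $\omega_t$ for each old selection by that sensor.
- It rises by $\eta$ just before the first short generation begins.

Let $a_i$ be the price when sensor $i$ acts, and let $A$ be the final price.

*The measurements.* Sensor $i$ of generation $t$ receives $2k+m$ measurements. Each contains a piece of weight $\omega_t$ from the fresh part of every measurement that generation $t+1$ has passed and nobody has yet selected. All pieces are disjoint. A fresh part then brings its weight to $a_i$.

This is feasible. A measurement receives weight at most $2^{t+1}m\omega_t=2m/\kappa$, and later gives away at most $(2k+m)/\kappa$. These amounts sum to $1\le a_i$. The members of $S_i$ are disjoint from each other and from the current $X\cup O$.

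If $x_i$ has fewer than $k$ previously unselected members, we add members of $S_i\setminus z_i$ and treat them as selected. This can only overestimate $V$, so we count exactly $k$ new selections per sensor. Let $o_i$ consist of $k$ members of $S_i$ that are neither selected nor passed.

*Accounting.* We track $L=w(X)-w(O\setminus X)$. For sensor $i$, first add $o_i$ to $O$, which lowers $L$ by $ka_i$. Then add its $k$ selections to $X$, with the old ones last. Adding $e$ raises $L$ by

$$v(e)=w(e\setminus X)+w((e\cap O)\setminus X).$$

Call $v(e)-a_i$ the *profit* of this selection. The final value of $L$ is the sum of all profits. A selection that is not old is disjoint from $O$ and has weight at most $a_i$, so its profit is at most $0$.

Consider an unselected measurement $e$ passed by generation $t+1$. Suppose that $j$ sensors of generation $t$ have acted, including the current sensor if it belongs to that generation, and that they made $d$ old selections. Then $jk$ pieces of $e$ lie in $O$, at least $jk-d$ lie in $X$, and no other part of $e$ meets $O$. Therefore

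$$w(e\setminus X)\le w(e)-(jk-d)\omega_t,\qquad v(e)\le w(e)+d\omega_t.\tag{14}$$

Let $d_t$ be the number of old selections in generation $t$, and put

$$R=\sum_{t\text{ long}}\omega_td_t,\qquad B=\sum_{t\text{ short}}d_t.$$

Define $\xi(e)=\omega_td_t$ if $e$ was passed by generation $t+1$ with $t$ short, and $\xi(e)=0$ otherwise. Then $\sum_e\xi(e)\le\eta B$.

An old selection in a long generation $t$ has profit at most $-k\omega_t$. Indeed, the price already includes the term $d\omega_t$ in (14), apart from at most $k\omega_t$ due to the current sensor. It also includes the initial rise of $2k\omega_t$.

In a short generation the price is $A$. By (14), an old selection $e$ has profit at most $\xi(e)$, and at most $\xi(e)-\eta$ if $e$ comes from a long generation. The short generations pass at most $2sm$ measurements in total. Hence

$$L\le-kR-\eta(B-2sm)+\sum_{e\text{ selected}}\xi(e).\tag{15}$$

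*Closing.* Let $H=A-k/\kappa$. By (14) with $j=2^t$, an unselected measurement $e$ passed by generation $t+1$ satisfies $w(e\setminus X)\le H+\xi(e)$. The at most $m$ measurements passed by generation $0$ have weight $H+k/\kappa$. In every case $w(e\cap O)\le k/\kappa\le H$. We can therefore collect the excess over $H$ in a region $E$ disjoint from $X\cup O$, with

$$w(E)\le\frac{mk}\kappa+\sum_{e\text{ unselected}}\xi(e).$$

The price rules give $A\le1+2k/(s\kappa)+\eta+R$. Combining these bounds with (13) and (15),

$$2V-V^\circ\le L+w(E)+kH\le\frac k{2+3r}\Big(1+6r+4sr^2+\frac2s\Big)\le\frac{k(1+12r)}{2+3r}.$$

The last step uses $1/2<sr\le1$.

Each member of an $o_i$, and each selection from a sensor's own set, adds weight at least $1$ to $X\cup O$. At most $\nu m$ selections are not of this kind, so $V^\circ\ge\nu k(2-r)$. If $2V\le V^\circ$, the margin is at most $0$. Otherwise it is at most

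$$\frac{2V-V^\circ}V\le\frac{2(2V-V^\circ)}{V^\circ}\le\frac{2(1+12r)}{\nu(2+3r)(2-r)}\le\frac{1+12r}{2\nu}.$$

#### 4) Equation (10)

Let $\tau=\nu r$. If $\tau(2+r)\le1$, then (7) meets the upper bound in (6). If $\tau>1$, then $\delta^*\le1/n<r/(1+r)$. It remains to treat $1/(2+r)<\tau\le1$.

Fix $\varepsilon>0$ such that $(2k+m)\varepsilon\le1/2$ and $\sigma:=(\nu-1)mk\varepsilon\le1/(2k)$. Since $n\ge3$, we have $\sigma>0$. Each sensor $i\le\nu$ receives $2k+m$ measurements with disjoint fresh parts of weight $1$. Each measurement of sensor $\nu$ also contains a piece of weight $\varepsilon$ from every passed measurement not yet selected, and all pieces are disjoint. Let $o_i$ be $k$ members of $S_i$ that are neither selected nor passed.

Put $P=z_1\cup\dots\cup z_\nu$ and $F=w(X\cup P)$. Then $F$ is the number of distinct measurements that were selected or passed.

If $F\le\nu(k+m)-1$, give sensor $n$ one measurement covering $X\cup P$. Then $V\le F$ and $V^\circ=F+\nu k$, so

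$$V^\circ\ge\Big(1+\frac{\nu k}{\nu(k+m)-1}\Big)V.\tag{16}$$

Otherwise $F=\nu(k+m)$, and every sensor has selected $k$ of its own measurements and passed $m$ others. The region $P\cap O$ has weight $\sigma$ and is disjoint from $X$. Each member of $P$ has a private part, lying in no other measurement so far, of weight at least $1/2$.

Give sensor $n$ a set of $k$ measurements with disjoint fresh parts of weight $\sigma/k$. Divide $P\setminus(X\cup O)$ among them so that each receives a $1/k$ share of every private part. Let one of them also contain $X$. Then $V^\circ=F+\nu k+\sigma$, and there are three cases.

- If $x_n=S_n$, then $V=F$.
- If $x_n\supseteq P$, then $V\le F+(1-\tau)\sigma$.
- Otherwise $x_n$ omits a member of $P$ and a member of $S_n$, so $V\le F+\sigma-1/(2k)\le F$.

Consequently,

$$V^\circ\ge\frac{\nu k(2+r)+\sigma}{\nu k(1+r)+(1-\tau)\sigma}\,V.\tag{17}$$

The factors in (16) and (17) do not depend on the policy. Both exceed $(2+r)/(1+r)$, the second because $\tau(2+r)>1$. Thus $\delta^*<r/(1+r)$.

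#### 5) The nominal greedy benchmark

The guarantees carry over because a nominal greedy outcome has value at most $\mathrm{OPT}$. In both constructions, for $i\le\nu$, the members of $S_i$ have equal weight and are disjoint from each other and from $o_1,\dots,o_{i-1}$. Also $|S_n|\le k$. The reference solution is therefore a nominal greedy outcome, so the upper bounds carry over as well. ∎

### B. Proof for Theorem 2

Let $Y_i=x_1^\rho\cup\dots\cup x_i^\rho$ and $g_i=\Delta(x_i^\rho|Y_{i-1})$. By Lemma 1, some set of at most $k-1$ members of $x_i^\rho$ has marginal value at least $(1-1/k)g_i$ given $Y_{i-1}$. Adding any $e\in S_i$ to that set gives a feasible selection. Hence $\Delta(\{e\}|Y_i)\le g_i/k$.

Partition the measurements selected by $\pi$ into sets $A_i\subseteq(x_i^\pi\cap S_i)\cup z_i^\pi$. Then $|A_i|\le k+m$ and $\sum_i|A_i|\le nk$. We may assume that some $A_i$ is nonempty, and we let $l$ be the last such index. Using Lemma 1 for $A_l$,

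$$\begin{aligned}f(x^\pi)&\le f(Y_{l-1})+\sum_{i<l}\Delta(A_i|Y_i)+\Delta(A_l|Y_{l-1})\\&\le\sum_{i<l}\Big(1+\frac{|A_i|}k\Big)g_i+\max\Big\{1,\frac{|A_l|}k\Big\}g_l.\end{aligned}$$

We have $|A_i|\le nk-1$ for $i<l$, and the last coefficient is at most $1+(|A_l|-1)/k$. Every coefficient is thus at most $1+\min\{k+m,nk-1\}/k$, which is the factor in (12). ∎

## IV. Suboptimality of Augmented Greedy

The exponential guarantee in (6) understates the performance of augmented greedy policies. Even so, these policies do not in general reach the optimal order.

**Theorem 3.** *Let $n\ge2$ and $1\le m\le k$, and define*

$$\Lambda=1+\frac{n-1}r+\frac{(1-r)(n-1)(n-2)}2.$$

*Every augmented greedy policy $\pi$, whatever its rule for ties, satisfies*

$$\max\Big\{1+\frac{n-1}r,\frac\Lambda5\Big\}\le\frac1{\delta(\pi)}\le\Lambda.\tag{18}$$

*For fixed $1\le m<k$ and $n\to\infty$, we have $\delta(\pi)\sim2/((1-r)n^2)$.*

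For $r\le1/2$, (11) and (18) give $\delta^*/\delta(\pi)=\Theta(n)$. Moreover, $r^{-i}\ge1/r+(i-1)(1-r)$ for $i\ge1$, with strict inequality when $i\ge2$ and $r<1$. So (18) strictly improves the guarantee in (6) whenever $n\ge3$ and $m<k$.

*Proof. The guarantee.* For $i\le\nu$, let $g_i=\Delta(x_i|X_{i-1})$, $u_i=\Delta(o_i|X_i)$ and $\sigma_i=g_i-u_i\ge0$. For $2\le i\le\nu$, let $c_i=u_i-\Delta(o_i|X_i\cup z_{i-1})\ge0$. Let $G=\Delta(x_n|X_\nu)$.

By Lemma 1, $\Delta(z_i|X_i)\ge ru_i$, and in particular $G\ge ru_\nu$. Sensor $i$ may select $z_{i-1}$ together with $k-m$ members of $o_i$. Hence $g_i\ge ru_{i-1}+(1-r)(u_i-c_i)$, that is,

$$r(u_{i-1}-u_i)\le\sigma_i+(1-r)c_i.\tag{19}$$

Let $K=\{i:c_i>rG\}$ and $T=\bigcup_{i\in K}z_{i-1}$. The set $T\cup o_n$ has at most $k+m|K|$ members, all available to sensor $n$. Lemma 1 gives $\Delta(T\cup o_n|X_\nu)\le(1+r|K|)G$. Therefore

$$\mathrm{OPT}\le f(X_\nu)+(1+r|K|)G+\sum_{i\le\nu}u_i-\sum_{i\in K}c_i.$$

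Since $V=\sum_{i\le\nu}(u_i+\sigma_i)+G$, this says that

$$C:=2V-\mathrm{OPT}\ge G+\sum_{i\le\nu}\sigma_i+\sum_{i\in K}(c_i-rG).\tag{20}$$

Sum (19) over the indices $i+1,\dots,\nu$, and use $ru_\nu\le G$ and (20). This gives $ru_i\le C+(\nu-i)r(1-r)G$. Since $G\le C$,

$$V\le C+\sum_{i\le\nu}\Big(\frac1r+(\nu-i)(1-r)\Big)C=\Lambda C.$$

Thus $\delta(\pi)\ge1/\Lambda$.

*The examples.* Fix $\alpha\ge0$, and define, working backward,

$$a_\nu=1+\alpha,\qquad p_i=\min\{1,(a_i-1)/3\},\qquad a_{i-1}=a_i+(1-r)p_i.$$

Sensor $i\le\nu$ has $k$ blue, $k$ green and $m$ orange measurements, which are disjoint and have weight $a_i$. For $i\ge2$, each orange measurement of sensor $i-1$ is divided as follows.

- Every green and every orange measurement of sensor $i$ receives a piece of weight $p_i/k$ from its fresh part.
- The rest, of weight $a_i-2rp_i\in[p_i,a_i]$, is split equally among the blue measurements of sensor $i$.

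Fresh parts make up the remaining weight. This is feasible: a blue measurement receives at most $ra_i$, any other receives $rp_i\le1$, and an orange measurement of sensor $i-1$ has fresh weight at least $a_{i-1}-1\ge3p_i$.

We claim that selecting blue and passing orange satisfies (3). Suppose that the sensors before $i$ have done so. An orange measurement from a sensor before $i-1$ has uncovered weight at most $1+p_{i-1}$. This is at most $a_i-p_i$, because $p_{i-1}\le4(a_i-1)/9$.

Consider a selection containing $t\le m$ orange measurements of sensor $i-1$. Each member of $S_i$ overlaps each of them in weight at least $p_i/k$. So every other member of the selection adds at most $a_i-tp_i/k$, and the total gain is at most

$$ta_{i-1}+(k-t)(a_i-tp_i/k)=ka_i+tp_i(t-m)/k\le ka_i.$$

The blue measurements attain $ka_i$, after which the orange ones satisfy (3b). This proves the claim.

To remove ties, enlarge each blue measurement by a private region of weight $2\varepsilon$, and each orange one by a private region of weight $\varepsilon$. The choices above become forced, and all values change by $O(\varepsilon)$. Letting $\varepsilon\to0$, the bounds below hold for every rule for ties.

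Let $o_i$ be the green measurements. All blue and green measurements are disjoint, so $w(X)=k\sum_ia_i$ and $w(X\cup O)=2w(X)$.

For $\alpha=0$, apply (13) with $E=z_\nu$ and $H=0$. This gives $1/\delta(\pi)\ge1+\nu/r$.

For $\alpha>0$, let $E$ contain weight $\alpha$ from each orange measurement of sensor $\nu$, including the pieces of total weight at most $rp_\nu\le\alpha$ that it received. Then (13) applies with $H=1$ and gives

$$\frac1{\delta(\pi)}\ge\frac{\sum_ia_i}{1+r\alpha}.\tag{21}$$

With $\alpha=3$, every $p_i$ equals $1$, and the right side is at least $(1-r)\nu(\nu-1)/8$. The larger of this quantity and $1+\nu/r$ is at least $\Lambda/5$, which proves (18).

Finally, fix $r<1$ and $\alpha>0$. Going backward, $a_i-1$ grows geometrically until it reaches $3$, and by $1-r$ per step thereafter. Hence $\sum_ia_i=(1-r)n^2/2+O(n)$. Letting $n\to\infty$ and then $\alpha\to0$ in (21) matches $\Lambda\sim(1-r)n^2/2$. ∎

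## V. Numerical Example

Table II evaluates the bounds for four choices of parameters. Each entry is a range for $1/\delta$, rounded outward, so smaller values mean better guarantees. In the first row, the reserve policy has efficiency exactly $11/21\approx0.5238$ and is optimal. The earlier guarantee there is about $0.50002$.

| $(n,k,m)$ | Optimal, by (6) | Optimal, with Theorem 1 | Augmented greedy, by Theorem 3 |
|---|---|---|---|
| $(5,10,1)$ | $[11,\ 11111]$ | $11$ | $[41,\ 46.4]$ |
| $(10,2,1)$ | $[10,\ 1023]$ | $[10,\ 19]$ | $[19,\ 37]$ |
| $(20,10,9)$ | $[20,\ 65.1]$ | $[20,\ 22.2]$ | $[22.1,\ 39.3]$ |
| $(100,100,1)$ | $[101,\ 1.02\cdot10^{198}]$ | $[176.7,\ 199.5]$ | $[9901,\ 14704]$ |

*Table II. Bounds on the reciprocal of the margin.*

## VI. Conclusion

For deterministic policies with exact local optimization and $1\le m\le k$, the optimal margin of measurement passing is $\Theta(\min\{m/k,1/n\})$. The reserve policy is exactly optimal when $(n-1)r(2+r)\le1$, and asymptotically optimal as $r\to0$. The relay policy is asymptotically optimal as $r\to1$.

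The exact margin at intermediate parameters remains open, and our bounds there differ by a factor of at most 2. We have not treated randomized policies or approximate local optimization.

## Appendix

### A. Proof for Lemma 1

Add the $N$ elements to $B$ in uniformly random order. By submodularity and symmetry, the expected increments are nonincreasing. They sum to $\Delta(A|B)$, so the first $t$ of them sum to at least $(t/N)\Delta(A|B)$. ∎

### B. Proof for Lemma 2

The mean of $\varphi$ over uniform $j$-subsets of a fixed set is nonincreasing in $j$, because these subsets can be coupled as prefixes of one random ordering. Let $\ell=\lfloor\theta\rfloor$.

For (a), condition on whether $s\in D$. In either case, $D\setminus\{s\}$ is uniform among subsets of the other slots, given its size. That size is at most $\ell$ if $s\in D$, and at least $\ell$ if $s\notin D$. Hence the conditional mean of $\varphi$ given $s\in D$ is at least its unconditional mean.

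For (b), $|D|$ takes at most two values, and $\mathbb E[\varphi(D)\mid|D|]$ is nonincreasing in $|D|$. The covariance of $|D|$ and $\varphi(D)$ is therefore at most zero. ∎
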